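# A Short Proof that Unambiguous Weighted Grammars and OOMs Are Incomparable

Claude

*Autonomous unpublished manuscript*

## Executive Summary

Observable Operator Models (*OOM*) and Weighted Context Free Grammars (*WCFG*) are two ways of describing a probability distribution on words with finitely many parameters. Djolonga (2011) proved that *OOM*s and unambiguous *WCFG*s are incomparable: each describes a distribution that the other cannot. In this report I derive both halves of that theorem from the fact that a finite-dimensional vector space contains no infinite independent family. For a grammar, the space is spanned over the rationals by the logarithms of the rule weights. For an *OOM*, it is the state space. The proof uses no pumping lemma, no rotation matrices and no asymptotic analysis. The original result also names a particular distribution that unambiguous grammars miss, the probabilistic clock. I recover this statement too, from one exchange of subtrees and the inequality between the arithmetic and geometric means.

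## Contents

1. Description
2. Theoretical Setting
3. Unambiguous WCFGs Do Not Subsume OOMs
4. OOMs Do Not Subsume Unambiguous WCFGs
5. Conclusion and Future Work

## 1 Description

An *OOM* computes the probability of a word by applying one linear operator for each symbol (Jaeger, 2000). A *WCFG* computes it from the derivation trees of the word. The harder half of the comparison in (Djolonga, 2011) is to find an *OOM* that no unambiguous grammar can imitate. The example used there is a damped version of Jaeger's probability clock. It is normalized with the root test, subjected to a weighted pumping lemma that is quoted without proof, and excluded by an asymptotic analysis in three cases. Later work offers another route, since unary stochastic grammars of polynomial ambiguity can be made right-linear (Bhattiprolu et al., 2017; see also Ganty and Gutiérrez, 2018). That route needs a grammar transformation, followed by a separate argument against finite automata.

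I use a more basic restriction. An unambiguous grammar multiplies its weights but never adds them, and finitely many numbers cannot produce all the primes by multiplication. For unambiguous weighted *automata* this is a well-known observation. It is the easy direction of the characterization of rational Pólya series conjectured by Reutenauer and proved by Bell and Smertnig (2021). Mazowiecki et al. (2025) also use the infinitude of primes in an argument about the expressive power of weighted automata. What I add is the application to grammars and *OOM*s, and a short treatment of the clock. The latter starts from a variable repeated on a branch, the idea behind the classical pumping lemma (Bar-Hillel et al., 1961). The other half of the theorem was already easy. I condense Djolonga's argument for it, which is an instance of the Hankel rank bound (Carlyle and Paz, 1971).

Section 2 defines the models. Sections 3 and 4 prove the two non-inclusions, for which Lemma 2.1 and Theorems 3.1 and 4.1 suffice. Section 3.2 treats the clock and is not used elsewhere. None of the proofs relies on a cited result.

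## 2 Theoretical Setting

Let $\Sigma$ be a finite alphabet and $\varepsilon$ the empty word. A *probabilistic word function* is a map $f:\Sigma^*\to[0,1]$ whose values sum to $1$. The two models are those of (Djolonga, 2011).

### 2.1 Weighted Grammars

**Definition 2.1 (WCFG).** *A WCFG is a context free grammar, with a finite set $V$ of variables and a finite set of rules, in which each rule $r$ carries a weight $\Theta(r)>0$. The weight of a derivation tree is the product of the weights of its rules, counted with multiplicity. The grammar induces the function that sends a word to the total weight of the trees yielding it.*

A grammar is *unambiguous* if no word has two derivation trees. The functions induced by such grammars form the class $\mathsf{WCFG}_{unambiguous}$.

### 2.2 OOMs

**Definition 2.2 (OOM).** *Let $\sharp\notin\Sigma$ be a stopping symbol. Take a row vector $\sigma$, a column vector $\omega$ and square matrices $\tau_x$ for $x\in\Sigma\cup\{\sharp\}$, all real and of dimension $d$, and set*

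$$F(x_1\cdots x_n)=\sigma\tau_{x_n}\cdots\tau_{x_1}\omega .$$

*These data form an OOM if $F$ takes values in $[0,1]$, $F(\varepsilon)=1$, and $F(w)=\sum_{x\in\Sigma\cup\{\sharp\}}F(wx)$ for every word $w$. A probabilistic word function $f$ belongs to $\mathsf{OOM}$ if some OOM satisfies $f(w)=F(w\sharp)$ for all $w\in\Sigma^*$.*

The next lemma supplies the *OOM*s we need. It is a special case of the correspondence between *OOM*s and stochastic multiplicity automata (Thon and Jaeger, 2015), and we verify it directly. The row vector of ones is written $\mathbf 1$.

**Lemma 2.1 (Unary OOMs).** *Let $f(a^n)=\mathbf 1T^n\omega$ be a probabilistic word function over $\{a\}$, where the matrix series $\sum_{j\ge0}T^j$ converges. Then $f\in\mathsf{OOM}$.*

*Proof.* Put $\tau_a=T$, $\tau_\sharp=\omega\mathbf 1$ and $\sigma=\sum_{j\ge0}\mathbf 1T^j$. Then $F(\varepsilon)=\sigma\omega=1$. Also $\sigma(\tau_a+\tau_\sharp)=\sigma T+\mathbf 1=\sigma$, which gives $F(wa)+F(w\sharp)=F(w)$. On an arbitrary word,

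$$F(a^{n_1}\sharp\cdots a^{n_s}\sharp\, a^m)=f(a^{n_1})\cdots f(a^{n_s})\sum_{j\ge m}f(a^j)\in[0,1].$$

In particular $F(a^n\sharp)=f(a^n)$. □

## 3 Unambiguous WCFGs Do Not Subsume OOMs

### 3.1 Tossing a Coin

The probability that a fair coin shows exactly $n$ heads before its second tail is

$$g(a^n)=\frac{n+1}{2^{n+2}},\qquad n\ge0 .$$

This is a probabilistic word function over $\{a\}$, and it already separates the two models.

**Theorem 3.1.** *The function $g$ belongs to $\mathsf{OOM}$, but no unambiguous WCFG induces it.*

*Proof.* For the first claim, apply Lemma 2.1 with

$$T=\frac12\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad \omega=\begin{pmatrix}1/4\\0\end{pmatrix},\qquad\text{so that}\quad T^n=\frac1{2^n}\begin{pmatrix}1&0\\n&1\end{pmatrix}.$$

Suppose that an unambiguous grammar induces $g$. Let $L\subset\mathbb R$ be the vector space over $\mathbb Q$ spanned by the finitely many numbers $\log\Theta(r)$. Each $g(a^n)$ is the weight of a single tree, hence a product of rule weights, so

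$$\log g(a^n)=\log(n+1)-(n+2)\log2\ \in L .$$

The case $n=0$ gives $\log2\in L$, and therefore $\log(n+1)\in L$ for every $n$. But the logarithms of the primes are linearly independent over $\mathbb Q$, by unique factorization. Thus the finite-dimensional space $L$ contains an infinite independent family, a contradiction. □

**Corollary.** $\mathsf{OOM}\not\subset\mathsf{WCFG}_{unambiguous}$

*Remark.* The proof also covers rule weights of either sign, if we span $L$ by the logarithms of the absolute values of the non-zero weights. So the obstacle is unambiguity alone. It follows that the word "unambiguous" has to be dropped from Theorem 2.3 of (Djolonga, 2011), which converts multiplicity automata into grammars with real weights. The main result of that report is unaffected.

### 3.2 The Probabilistic Clock

Theorem 3.2 of (Djolonga, 2011) says that the clock is also a witness for the corollary. To obtain the original result in full, I prove this as well. The only property of grammars we need is the following.

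**Lemma 3.2 (Exchange).** *Let $f$ be induced by an unambiguous WCFG over $\{a\}$. For every sufficiently large $n$ with $f(a^n)\neq0$ there is an integer $k$ with $1\le k\le n$ such that*

$$f(a^{n-k})\,f(a^{n+k})=f(a^n)^2 .$$

*Proof.* Only finitely many derivation trees have height at most $|V|$. So for large $n$, the tree of $a^n$ has a node $u$ and a proper descendant $v$ labelled with the same variable. Take two copies of this tree, and exchange the subtree at $u$ in the first with the subtree at $v$ in the second.

We get derivation trees for $a^{n-k}$ and $a^{n+k}$, for some $0\le k\le n$. The first has fewer nodes than the original tree, so $k\ne0$ by unambiguity. The exchange only moves rules between the two trees, so the product of their weights is still $f(a^n)^2$. Since each is the only tree of its yield, the identity follows. □

**Definition 3.1 (Clock).** *Let $0<\lambda<1$, and let $R$ be the rotation of $\mathbb R^3$ about the first axis by an angle $\theta$ with $\theta/\pi$ irrational. The probabilistic clock is*

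$$p(a^n)=\frac1Z\,\mathbf 1(\lambda R)^n(5,1,1)^{\mathsf T}=\frac{\lambda^nc_n}{Z},\qquad\text{where}\quad c_n=5+2\cos n\theta,\quad Z=\sum_{n\ge0}\lambda^nc_n .$$

Since $3\le c_n\le7$, the constant $Z$ is finite and positive, and $p$ is a probabilistic word function.

*Note.* The original definition also admits $\lambda=0$. This value must be excluded from the theorem, because $p$ is then induced by the single rule $S\to\varepsilon$.

**Theorem 3.3.** *Every probabilistic clock belongs to $\mathsf{OOM}$, but no unambiguous WCFG induces it.*

*Proof.* The entries of $(\lambda R)^n$ are at most $\lambda^n$ in absolute value, so Lemma 2.1 gives $p\in\mathsf{OOM}$.

There are arbitrarily large $n$ with $\cos n\theta>0$. Indeed, the identity $\cos m\theta+\cos3m\theta=2\cos m\theta\cos2m\theta$ prevents its three cosines from all being negative, and none is zero because $\theta/\pi$ is irrational.

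For such an $n$ and any $1\le k\le n$ we have $\cos k\theta<1$, and hence

$$\sqrt{c_{n-k}\,c_{n+k}}\ \le\ \frac{c_{n-k}+c_{n+k}}2\ =\ 5+2\cos n\theta\cos k\theta\ <\ c_n .$$

Squaring and multiplying by $\lambda^{2n}/Z^2$ gives $p(a^{n-k})\,p(a^{n+k})<p(a^n)^2$. By Lemma 3.2, no unambiguous grammar induces $p$. □

## 4 OOMs Do Not Subsume Unambiguous WCFGs

For this direction I keep the example of (Djolonga, 2011, Theorem 4.1). Over $\{a,b\}$, define a probabilistic word function by $q(b^ia^i)=2^{-(i+1)}$ for $i\ge0$, and $q(w)=0$ for all other words.

**Theorem 4.1.** *The function $q$ is induced by an unambiguous probabilistic grammar, but it does not belong to $\mathsf{OOM}$.*

*Proof.* The grammar with rules $S\to bSa$ and $S\to\varepsilon$, each of probability $1/2$, has one tree for each word $b^ia^i$ and none for any other word. That tree uses $i+1$ rules, so the grammar induces $q$.

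Suppose that an *OOM* of dimension $d$ represents $q$, and put $v_j=\tau_b^j\omega$ for $j\ge0$. The linear functional $\sigma\tau_\sharp\tau_a^i$ sends $v_j$ to $q(b^ja^i)$, which is non-zero exactly when $j=i$. So no $v_i$ is a linear combination of the others. Thus $\mathbb R^d$ contains an infinite independent family, a contradiction. □

**Corollary.** $\mathsf{WCFG}_{unambiguous}\not\subset\mathsf{OOM}$

## 5 Conclusion and Future Work

The incomparability of *OOM*s and unambiguous *WCFG*s comes down to two dimension counts, one over $\mathbb Q$ and one over $\mathbb R$. The first shows that the separation depends neither on oscillating probabilities nor on the positivity of the rule weights. A two-dimensional *OOM* with non-negative rational entries is enough. The clock is excluded for a different reason: near its peaks it is too concave to satisfy the exchange identity.

Both arguments in Section 3 use unambiguity, as the original theorem does. Theorem 3.1 fails without it, since $g$ is induced by the ambiguous grammar with the rule $S\to AA$ of weight $1$ and the rules $A\to aA$ and $A\to\varepsilon$ of weight $1/2$.

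The dimension count also has a quantitative form. An unambiguous grammar that agrees with $g$ on all words shorter than $N$ needs at least as many rules as there are primes up to $N$. It would be interesting to know how many rules are needed when only approximate agreement is required.

## References

Bar-Hillel, Y., Perles, M., Shamir, E., 1961. On formal properties of simple phrase structure grammars. Zeitschrift für Phonetik, Sprachwissenschaft und Kommunikationsforschung 14, 143–172.

Bell, J., Smertnig, D., 2021. Noncommutative rational Pólya series. Selecta Mathematica 27. arXiv:1906.07271.

Bhattiprolu, V., Gordon, S., Viswanathan, M., 2017. Extending Parikh's theorem to weighted and probabilistic context-free grammars. In: Quantitative Evaluation of Systems (QEST). Springer.

Carlyle, J. W., Paz, A., 1971. Realizations by stochastic finite automata. Journal of Computer and System Sciences 5 (1), 26–40.

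Djolonga, J., 2011. Comparison of the expressive powers of weighted grammars and OOMs. Guided Research Final Report, Jacobs University Bremen.

Ganty, P., Gutiérrez, E., 2018. The Parikh property for weighted context-free grammars. arXiv:1810.01351.

Jaeger, H., 2000. Observable operator models for discrete stochastic time series. Neural Computation 12 (6), 1371–1398.

Mazowiecki, F., Puch, A., Smertnig, D., 2025. Pumping-like results for copyless cost register automata and polynomially ambiguous weighted automata. arXiv:2502.07356.

Thon, M., Jaeger, H., 2015. Links between multiplicity automata, observable operator models and predictive state representations: a unified learning framework. Journal of Machine Learning Research 16, 103–147.
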